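# Critical Mass as an Alternative to Local Transition Matrices When Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under instance-dependent label noise, the transition matrix changes across the feature space. Consensus methods estimate one matrix per neighborhood, so they need every neighborhood to be large. We ask how many examples must share a matrix when the matrices are otherwise unrelated. For $K$ classes, and tuples of at least four noisy labels with a common true class, the answer is exactly $2K$ tuples. With $2K$ tuples per neighborhood, the clean posterior is identifiable, although even the average transition matrix is not. With fewer, no learner is consistent, however many neighborhoods it sees and however many labels each tuple carries. With three labels per tuple, $O(K^{3/2})$ tuples suffice. We also construct a single bounded loss, containing no noise parameter, that is proper for the clean posterior under every nonsingular and informative transition matrix. Its minimizer converges at a rate that does not depend on how the noise varies between neighborhoods.

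## 1. Introduction

Human annotation errors depend on the instance. Loss correction can undo them if the transition matrix $T(X)$ is known (Natarajan et al., 2013; Patrini et al., 2017). However, $T(X)$ may be far more complicated than the classifier that we want to learn.

Zhu et al. (2021) proposed an approach based on clusterability. They cover the data with $H$ local datasets of size $M$, each with its own matrix. Their HOC estimator recovers that matrix and the local class distribution from the consensuses of neighboring noisy labels. The guarantee assumes that the local consensus probabilities are known exactly, which amounts to $M\to\infty$. Yet the noise is most plausibly homogeneous when $M$ is small. They close by asking for ways to find "critical masses" of instances with similar noise.

This raises a basic question. If $M$ stays fixed and only $H$ grows, then every few examples bring $K(K-1)$ new unknowns. Can the clean posterior still be learned, and how small can $M$ be? Our contributions are the following.

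- **The critical mass is $2K$ tuples** when each tuple has at least four labels (Theorem 1). For triples it is $O(K^{3/2})$, and exactly $6$ in the binary case. If at most $K_0$ classes occur locally, $2K$ improves to $2K_0$.
- **We determine what smaller neighborhoods reveal** (Theorem 2). From $K+s$ tuples one learns the first $s$ elementary symmetric functions of the posterior and, near almost every posterior, nothing else. For $K\ge3$, even the most likely class can be ambiguous with $2K-2$ tuples.
- **We construct a proper loss that is immune to instance-dependent noise** (Theorem 3). It needs no anchor points and no estimate of any transition matrix.
- **We prove a finite-sample guarantee** (Theorem 4). The error decays as $H^{-1/2}$. If the matrices within a neighborhood agree only up to $\rho$, the additional error is $O(\rho^2)$.

### 1.1 Related Works

The closest results are Corollary 1 of Zhu et al. (2021) and the theorem of Liu et al. (2023). The latter uses Kruskal's (1977) theorem to show that three noisy labels are necessary and sufficient to identify $T(X)$. Both results take the local law of the noisy labels as given. Our lower bound shows that this matters: if every instance has its own unrestricted matrix, no fixed number of labels per instance allows consistent learning.

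Other methods assume that $T(X)$ is a combination of a few matrices (Xia et al., 2020) or varies smoothly (Cheng et al., 2022). The recent guarantees of de Juan et al. (2026) and Hanada & Futami (2026) concern noise that depends only on the class. Peer loss (Liu & Guo, 2020) and $L_{\sf DMI}$ (Xu et al., 2019) avoid estimating $T$, but they target the classifier and not the clean posterior.

We build on several existing ideas.

- Determinants turn a noise matrix into a scalar factor. This underlies $L_{\sf DMI}$, the peer prediction mechanism of Kong (2020), and the Markov invariants of Sumner et al. (2008). Our statistics are products of determinants, as in classical invariant theory.
- Our model is an incidental parameter problem (Neyman & Scott, 1948). Seeking moment conditions that hold for all values of the nuisance parameter is the principle of functional differencing (Bonhomme, 2012).
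- Losses that use several observations at once were studied by Casalaina-Martin et al. (2017).

Two known thresholds resemble ours but measure other things. Kong's mechanism uses $2K$ tasks with two reports each, and such data cannot identify the posterior (Theorem 1(c)). The $2K-1$ of Vandermeulen & Scott (2019) counts observations with the same latent class, which here is the size of one tuple.

## 2. Preliminaries

### 2.1 Our Setup

**Noise transition matrix.** There are $K\ge2$ classes, and $T_{ij}$ is the probability that class $i$ receives the noisy label $j$. We write $t_i$ for row $i$. We keep the two assumptions of Zhu et al. (2021): $T$ is *nonsingular*, and it is *informative*, meaning $T_{ii}>T_{ij}$ for $j\ne i$. Let $\mathcal T$ be the set of such stochastic matrices. Open sets of matrices are understood in the affine space $\mathcal A$ of real matrices with unit row sums.

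**Tuples.** A tuple consists of $k+1$ noisy labels with a common true class. It may come from an example and its neighbors under $k$-NN label clusterability, or from $k+1$ annotations of one example. The true class is drawn from the local class distribution $p$, which we call the *clean posterior*. The noisy labels are independent given that class. A tuple therefore has the law
$$c(T,p)=\sum_{i=1}^K p_i\,t_i^{\otimes(k+1)}.$$
Tuples of four can arise even under 2-NN label clusterability, because each connected component of the 2-NN graph then has a single true class.

**Blocks.** A block consists of $m$ independent tuples with the same $T$ and $p$. Different blocks may have unrelated matrices.

**Notation.** We call $p$ *regular* if its entries are positive and distinct. Let $p^S=\prod_{i\in S}p_i$. The elementary symmetric functions are $\sigma_j(p)=\sum_{|S|=j}p^S$, and $\sigma=(\sigma_1,\dots,\sigma_K)$. Norms are Euclidean.

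### 2.2 Loss Correction and Estimating Local $T$

A block of fixed size does not determine its own matrix. Pooling blocks does not even determine the average matrix. For a distribution $\nu$ on $\mathcal T$, a randomly chosen block has the law
$$P_{p,\nu}=\int c(T,p)^{\otimes m}\,d\nu(T).$$

**Proposition 1.** *For all $k$ and $m$ and every positive $p$, there are $\nu,\nu'$ with $P_{p,\nu}=P_{p,\nu'}$ and $\int T\,d\nu\ne\int T\,d\nu'$.*

The proof is in Appendix B.5. We therefore look for statistics in which $T$ cancels.

### 2.3 Critical Mass

**Definition 1.** Posteriors $p,p'$ are *confusable* at block size $m$ if $P_{p,\nu}=P_{p',\nu'}$ for some distributions $\nu,\nu'$ on $\mathcal T$. The *critical mass* $m^*(K,k)$ is the least $m$ at which no two distinct regular posteriors are confusable.

Confusability at one block size implies it at all smaller sizes. It also rules out learning a posterior that is constant over the whole feature space. To see this, draw the block matrices independently from $\nu$ or from $\nu'$. The two datasets have the same law for any number of blocks. Hence, for some fixed choice of matrices, any learner deciding between $p$ and $p'$ errs with probability at least $1/2$.

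## 3. The Power of Determinantal Consensuses

### 3.1 Warm-up: A Binary Example

Let $K=2$ and $k=3$, and code the two labels as $0$ and $1$. Put $\delta=T_{22}-T_{12}>0$. Take two tuples $(A_1,\dots,A_4)$ and $(B_1,\dots,B_4)$ from one block. Given their true classes, the differences $A_l-B_l$ are independent. Their mean is $0$ if the classes agree and $\pm\delta$ otherwise. Thus
$$\mathbb E\prod_{l=1}^4(A_l-B_l)=2p_1p_2\,\delta^4,\qquad \mathbb E\prod_{l=1}^2(A_l-B_l)=2p_1p_2\,\delta^2 .$$
Multiply the second statistic by a copy computed from two more tuples. The product has mean $4(p_1p_2)^2\delta^4$.

Now average over blocks with arbitrary values of $\delta$. The first statistic and the product contain the same unknown factor $\mathbb E\delta^4$, so their ratio gives $p_1p_2$.

It remains to decide which entry is larger. The third cumulant of $T_{Y2}$, for $Y\sim p$, is $p_1p_2(p_1-p_2)\delta^3$. It has an unbiased estimate from three tuples, and its sign gives the answer. Four tuples per block therefore suffice.

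### 3.2 Cancelling $T$: The General Form

Let $v=1$ if $k\ge3$. If $k=2$, let $v$ be the least integer with $\binom v2\ge K-1$. Put
$$m_0=(v+1)K.$$

Fix $j\in[K]$. We fill an array with noisy labels. It has $K$ rows, and its columns are named $0,0',1,1',\dots,v,v'$. Each row is cut into *pieces*. Each piece is filled with different labels of one tuple, and no tuple serves two pieces.

- Rows $1,\dots,j$ are *plain*. Their pieces are $\{a,a'\}$ for $a=0,\dots,v$.
- The other rows are *fused*. If $k\ge3$, a fused row is the single piece $\{0,0',1,1'\}$.
- If $k=2$, each fused row receives its own pair $\{a,b\}\subseteq[v]$. Its pieces are $\{0,a,b\}$, $\{0',a',b'\}$, and $\{l,l'\}$ for $l\in[v]\setminus\{a,b\}$.

A plain row has $v+1$ pieces and a fused row has $v$. The array therefore uses $vK+j\le m_0$ tuples.

The *sign* of a column is its sign as a permutation of $[K]$, or zero if a label repeats. Let $Z_j$ be the product of the signs of all columns. Let $A$ be an unused label of the tuple that fills the piece $\{0,0'\}$ in row 1, and let $e_A$ be its one-hot vector. Let $n_a$ be the number of pieces equal to $\{a,a'\}$. Define
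$$N_j=(K-j)!\prod_{a=0}^v n_a!,\qquad U_j=\frac{Z_j}{N_j},\qquad V_j=jU_je_A,\qquad R(\lambda)=\sum_{j=1}^K(-1)^{j-1}\lambda^{K-j}V_j .$$

**Lemma 1 (Consensus equations).** *Let $w=(\det T)^{2v+2}\sigma_K(p)^v$. Then*
$$\mathbb E\,U_j=w\,\sigma_j(p),\qquad \mathbb E\,R(\lambda)=w\,r(\lambda),\quad\text{where }\ r(\lambda)=\sum_i p_it_i\prod_{l\ne i}(\lambda-p_l).\tag{1}$$

The derivation is in Appendix A. Since $\sigma_1(p)=1$, the statistic $U_1$ measures the unknown weight $w$. The first equation then gives the entries of $p$, and the second tells us which class each entry belongs to.

### 3.3 The Noise-Immune Loss

Consider two independent blocks of $m_0$ tuples with the same clean posterior. Their matrices may differ. We score a predicted posterior $f$ in three steps.

**Step 1: Consensuses.** Compute $U_1$ and $R$ from the first block. Compute $U_1',\dots,U_K'$ from the second.

**Step 2: Matching score.** Let $\Delta(f)=\prod_{a<b}(f_a-f_b)$, and define
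$$B(f;R)=\Delta(f)^6\sum_{a=1}^K\frac{R_a(f_a)}{\prod_{b\ne a}(f_a-f_b)},\qquad \partial_j=\sum_{a=1}^K\frac{(-1)^{j-1}f_a^{K-j}}{\prod_{b\ne a}(f_a-f_b)}\,\frac{\partial}{\partial f_a}.$$
Where the entries of $f$ are distinct, $\sigma$ is a local coordinate system and $\partial_j=\partial/\partial\sigma_j$. The score $B$ is a polynomial in $f$ divisible by $\Delta^5$. Each $\partial_j$ lowers the power of $\Delta$ by at most two, so $\partial_jB$ and $\partial_i\partial_jB$ are polynomials divisible by $\Delta$.

**Step 3: Loss.** With a constant $\Lambda$ depending only on $K$, fixed in Appendix B.3, set
$$\ell(f)=\Lambda U_1\sum_{j=1}^K\Big(U_1'\sigma_j(f)^2-2U_j'\sigma_j(f)\Big)-U_1'B(f;R)-\sum_{j=1}^K\big(U_j'-U_1'\sigma_j(f)\big)\,\partial_jB(f;R).\tag{2}$$

The first term pulls $f$ toward a permutation of $p$. The second favors the correct permutation. The third prevents the second from displacing the minimum. The loss is a polynomial in $f$, so it is bounded and Lipschitz on the simplex.

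### 3.4 Extension to Sparse Posteriors

A neighborhood often contains only a few classes. If it contains $K_0$ of them, we use arrays with $K_0$ rows and replace determinants by minors. The identities of these classes need not be known. Corollary 1 gives the resulting critical mass.

## 4. Theoretical Guarantees

### 4.1 Uniqueness of Solution

**Theorem 1 (Critical mass).** *Let $K\ge2$.*

*(a) If $k\ge3$, then $m^*(K,k)=2K$.*

*(b) If $k=2$, then $2K\le m^*(K,2)<(\sqrt{2K}+3)K$. Moreover, $m^*(2,2)=6$.*

*(c) If $k\le1$, then $m^*(K,k)=\infty$.*

Part (c) reflects the known insufficiency of two labels (Liu et al., 2023). The lower bound $2K$ follows from a more precise result.

**Theorem 2 (Below the critical mass).** *Let $m=K+s$ with $1\le s\le K-1$.*

*(a) If $k\ge3$ and $p$ is positive, every posterior confusable with $p$ has the same values of $\sigma_1,\dots,\sigma_s$.*

*(b) For every $k$ and almost every $p$, all posteriors sufficiently close to $p$ with the same values of $\sigma_1,\dots,\sigma_s$ are confusable with $p$. They form a manifold of dimension $K-s$.*

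*(c) If $K\ge3$ and $m=2K-2$, then for every $k$ there are two confusable regular posteriors with different most likely classes.*

*In (b) and (c), the matrices can be confined to any prescribed nonempty open set $\mathcal O\subseteq\mathcal T$.*

**Challenges.** The lower bound must exclude every statistic of a block, for tuples of any size. Counting parameters does not do this, because the number of observable probabilities grows with $k$. Also, many polynomial identities hold for all $T$ once $m>K$. We have to show that they depend on $p$ only through $\sigma_1,\dots,\sigma_s$. The proof is sketched after the conclusions and given in Appendix B.1.

**Corollary 1 (Sparse posteriors).** *Let $k\ge3$ and $2\le K_0\le K$. Among posteriors with at most $K_0$ nonzero entries, all distinct, the critical mass is $2K_0$.*

**Theorem 3 (Proper loss).** *Let $k\ge2$. Suppose the two blocks have clean posterior $p$ and matrices $T,T'\in\mathcal T$. Then for every probability vector $f$,*
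$$\mathbb E\,\ell(f)-\mathbb E\,\ell(p)\ \ge\ \omega(T,T',p)\,\|f-p\|^2 .$$
*Here $\omega\ge0$ always, and $\omega$ is bounded away from zero on every compact set of such triples $(T,T',p)$ with $p$ regular.*

Thus $p$ always minimizes the expected loss, and it is the only minimizer when it is regular. For $k\ge3$, each matrix needs to be shared by just $2K$ tuples, which is optimal.

### 4.2 Sample Complexity

We now allow the noise within a neighborhood to be only approximately homogeneous. Condition on the features, and consider $H$ local datasets of $2m_0$ tuples each, with all tuples independent. A tuple with feature $x$ has clean posterior $p^\star(x)$. Every noisy label may have its own transition matrix.

In local dataset $h$, assume that the matrices lie within $\rho$ of their mean $T_h\in\mathcal T$, and that the posteriors lie within $\rho$ of their mean $p_h$. We assume no relation among $T_1,\dots,T_H$. Put $\omega_h=\omega(T_h,T_h,p_h)$.

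Let $\mathcal F$ be a finite class of posterior models containing $p^\star$. For $f\in\mathcal F$, let $f_h$ be the mean of $f(x)$ over the tuples of local dataset $h$. Let $\bar\ell_h$ be the loss (2), averaged over all orderings of these tuples and of the labels within them. Let $\hat f$ minimize $\sum_h\bar\ell_h(f_h)$ over $\mathcal F$.

**Theorem 4.** *Let $k\ge 2$ and $\varepsilon=\sqrt{\ln(|\mathcal F|/\delta)/H}+\rho^2$. There is $C=C(K,k)$ such that, with probability at least $1-\delta$,*
$$\frac1H\sum_h\omega_h\|\hat f_h-p_h\|^2\le C\varepsilon\Big(\frac1H\sum_h\|\hat f_h-p_h\|^2\Big)^{1/2}.$$
*In particular, if every $\omega_h\ge\omega_0>0$, the root mean squared error is at most $C\varepsilon/\omega_0$.*

**Remark 1 (Comparison).** Consistent estimation of the local matrices requires growing local datasets. Here their size is constant, so $H$ is proportional to the total sample size $N$. With $\rho=0$ and $\omega_0$ fixed, the error is $O(N^{-1/2})$, although the noise has $\Theta(N)$ free parameters.

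## 5. Conclusions

The clean posterior can be learned under arbitrary nonsingular and informative noise as soon as $2K$ tuples of four labels share a transition matrix. No smaller number suffices, even with more labels per tuple.

These results concern exact recovery. We do not quantify how far apart confusable posteriors can be. The weight $w$ is at most $K^{-K}$ and the loss is not convex, so the method is not practical for large $K$ in its present form. Exact ties in $p$ are excluded from the uniqueness claims. For triples and $K\ge3$, the gap in Theorem 1(b) remains open.

## Proof Sketch for Theorem 2

**Step I: From mixtures to spans.** Let $W(p)$ be the linear span of the block laws as $T$ varies. Near a generic posterior, two posteriors with the same span are confusable.

**Step II: Shrink some classes.** Send $K-s$ entries of $p$ to zero while fixing $\sigma_1,\dots,\sigma_s$. The rows of these classes can be moved freely, so each one acts as a derivative. In the limit, a polynomial that annihilates $W(p)$ vanishes to order $K-s+1$.

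**Step III: Count zeros.** A polynomial of degree $K+s$ with these zeros vanishes on the whole level set of $\sigma_1,\dots,\sigma_s$.

**Wrapping-up.** The span is therefore constant along level sets near the boundary of the simplex. This is an algebraic property, so it extends to almost every posterior.

# Appendix

Appendix A derives the consensus equations. Appendix B proves the remaining results.

## A. Derivation of Consensus Equations

Condition on the true classes of all pieces. All noisy labels, including $A$, are then independent. The sign of a column is the determinant of its one-hot vectors. By multilinearity, its conditional mean is $\det T$ times the sign of the column of true classes.

An assignment of true classes therefore contributes only if every class occurs exactly once in every column. Equivalently, the pieces of each class must partition the set of columns. Call such an assignment *valid*.

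**In a valid assignment, columns $a$ and $a'$ carry the same true classes.** For $k\ge3$ this is immediate. Let $k=2$, and consider the class of a piece $\{0,a,b\}$. This class cannot use a piece $\{0,0'\}$, so it covers column $0'$ with another triple. Every triple contains $0$ or $0'$, so its remaining pieces are pairs $\{l,l'\}$. This forces the second triple to be $\{0',a',b'\}$. Different fused rows have different pairs $\{a,b\}$, so the two triples lie in the same row. The claim follows.

Thus every valid assignment gives $Z_j$ the conditional mean $(\det T)^{2v+2}$.

**Counting valid assignments.** Let $S$ be the set of classes of the $j$ pieces $\{0,0'\}$. A class in $S$ has $v+1$ pieces, and any other class has $v$. So the assignment has probability $\sigma_K(p)^vp^S$.

Given $S$, there are $n_0!=j!$ ways to assign its classes to the pieces $\{0,0'\}$. There are $(K-j)!$ ways to assign the other classes to column $0$ of the fused rows. For each $a\in[v]$, the $n_a$ classes still missing from column $a$ can be assigned to the pieces $\{a,a'\}$ in $n_a!$ ways. This gives $N_j$ valid assignments for each $S$, so $\mathbb EU_j=w\,\sigma_j(p)$.

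Among these assignments, the true class behind $A$ is uniform on $S$. Hence
$$\mathbb EV_j=w\sum_{|S|=j}p^S\sum_{i\in S}t_i=w\sum_ip_it_i\,\sigma_{j-1}(p_{-i}),$$
where $p_{-i}$ omits entry $i$ and $\sigma_0=1$. Multiplying by $(-1)^{j-1}\lambda^{K-j}$ and summing over $j$ proves the second equation of (1). ∎

## B. Theoretical Guarantees

### B.1 Proof for Theorem 2

For (a), note that $U_j$ uses $K+j$ tuples when $k\ge3$. Under $P_{p,\nu}$ we have $\mathbb EU_1=\int w\,d\nu>0$, and $\sigma_j(p)=\mathbb EU_j/\mathbb EU_1$ for $j\le s$. These ratios depend only on the law of a block.

For (b) and (c), let $\mathcal H=\{p\in\mathbb R^K:\sum_ip_i=1\}$. For $p\in\mathcal H$, define
$$W(p)=\operatorname{span}\{c(T,p)^{\otimes m}:T\in\mathcal A\},\qquad I(p)=W(p)^\perp .$$
The entries of $c(T,p)^{\otimes m}$ are polynomials in $T$, so restricting $T$ to $\mathcal O$ leaves the span unchanged. Permuting the entries of $p$ also leaves it unchanged, since $\mathcal A$ is closed under permuting rows.

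Let $M(p)$ be the matrix that sends a vector $G$ to the coefficients of the polynomial $T\mapsto\langle G,c(T,p)^{\otimes m}\rangle$ on $\mathcal A$. Its entries are polynomials in $p$, its kernel is $I(p)$, and its rank is $\dim W(p)$. Let $n$ be its maximal rank on $\mathcal H$, and let $\mathcal H^\circ$ be the set where this rank is attained. The complement of $\mathcal H^\circ$ is a proper algebraic subset of $\mathcal H$.

**Step I: From mixtures to spans.** The next lemma holds at any block size.

**Lemma 2.** *Every probability vector $p\in\mathcal H^\circ$ has a neighborhood in which any two probability vectors $p',p''$ with $W(p')=W(p'')$ are confusable, using matrices in $\mathcal O$.*

*Proof.* Choose $T_1,\dots,T_n\in\mathcal O$ so that the vectors $b_l(p)=c(T_l,p)^{\otimes m}$ are independent. For $p''$ near $p$, the vectors $b_l(p'')$ remain independent and so form a basis of $W(p'')$. Thus
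$$\frac1n\sum_l b_l(p')=\sum_l\alpha_l\,b_l(p'')$$
for some coefficients $\alpha_l$. These are given by the least-squares formula, which is continuous in $(p',p'')$ and equals $1/n$ at $(p,p)$. So they are positive near $(p,p)$. They sum to one, because every $b_l$ is a probability distribution. ∎

**Step II: An algebraic lemma.** Fix $g=(g_1,\dots,g_s)$ with distinct positive entries summing to one. For $d\ge0$, let
$$X_d=\{p\in\mathbb R^{s+d}:\sigma_l(p)=\sigma_l(g)\text{ for }l\le s\}.$$
Call the permutations of $(g,0,\dots,0)$ *special points*. The set $X_0$ consists of exactly these points.

At a special point, the Jacobian of $\sigma_1,\dots,\sigma_s$ in the nonzero coordinates is $\pm\prod_{a<b}(g_a-g_b)\ne0$. Hence $X_d$ is an analytic manifold near that point, and the $d$ coordinates that vanish there form a chart. We say that a function *vanishes to order $q$* if all its derivatives of order less than $q$ vanish.

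**Lemma 3.** *Let $d,q\ge1$, and let $F$ be a polynomial on $\mathbb R^{s+d}$ of degree less than $q+s\lceil q/d\rceil$. If the restriction of $F$ to $X_d$ vanishes to order $q$ at every special point, then $F=0$ on $X_d$.*

*Proof.* Put $L=s+d$. We use induction on $d$ and, for fixed $d$, on $q$.

The intersection of $X_d$ with a coordinate hyperplane is a copy of $X_{d-1}$. The polynomial $F$ vanishes on it: by assumption if $d=1$, and by induction otherwise, since $\lceil q/(d-1)\rceil\ge\lceil q/d\rceil$. So $F$ vanishes on $X_d\cap\{\sigma_L=0\}$.

We use the classical fact that the $L!$ monomials $p^\alpha$ with $0\le\alpha_i\le L-i$ form a basis of the polynomial ring over the symmetric polynomials (Artin, 1944). Write
$$F=\sum_\alpha p^\alpha A_\alpha(\sigma_1,\dots,\sigma_L).$$
The basis is homogeneous, so each summand has degree at most $\deg F$.

Consider the $L!$ permutations of a point with distinct coordinates. Every function on this set is a polynomial, and symmetric polynomials are constant on it. So the $L!$ monomials span all functions on the set, and are therefore independent on it.

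The chart provides a point of $X_d$ with distinct coordinates, one of which is zero. Small changes of $\sigma_{s+1},\dots,\sigma_{L-1}$ preserve these properties, because simple real roots remain simple and real. Since $F$ vanishes at all permutations of all these points,
$$A_\alpha\big(\sigma_1(g),\dots,\sigma_s(g),y_{s+1},\dots,y_{L-1},0\big)=0$$
for an open set of $y$, and hence for all $y$. (If $d=1$, there are no variables $y$.) Consequently
$$F=\sigma_LF'\ \text{ on }X_d,\qquad \deg F'\le\deg F-L .$$

If $q\le d$, then $\deg F<q+s\le L$, so $F'=0$.

Suppose $q>d$. Near a special point, $\sigma_L$ is the product of the $d$ chart coordinates and a nonvanishing function. So $F'$ vanishes there to order $q-d$. Also
$$\deg F'<(q-d)+s\lceil(q-d)/d\rceil .$$
Induction on $q$ gives $F'=0$ on $X_d$. ∎

**Step III: Shrink some classes.** Now take $d=K-s$, so that $m=2s+d$. Let $I_g=\bigcap_{p\in X_d}I(p)$.

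**Lemma 4.** *If $p\in X_d$ is sufficiently close to $(g,0,\dots,0)$ and has no zero coordinate, then $I(p)=I_g$.*

*Proof.* Otherwise there are such points $p^{(u)}\to(g,0,\dots,0)$ and unit vectors $G_u\in I(p^{(u)})$ orthogonal to $I_g$. Passing to a subsequence, $G_u$ converges to a unit vector $G$ orthogonal to $I_g$. Define the polynomials
$$\Phi_u(c)=\langle G_u,c^{\otimes m}\rangle,\qquad \Phi(c)=\langle G,c^{\otimes m}\rangle .$$
Let $\mathcal C$ be the affine hull of all tensors $t^{\otimes(k+1)}$ with $\sum_at_a=1$.

Fix any rows $t_1,\dots,t_s$, and put $c_0=\sum_{i\le s}g_it_i^{\otimes(k+1)}$. Let $0\le l\le d$. For $i\le l$, allow row $s+i$ to take either of two values $a_i,b_i$. Fix the remaining rows arbitrarily.

For all $2^l$ resulting matrices we have $\Phi_u(c(T,p^{(u)}))=0$. Take the alternating sum and divide it by $p^{(u)}_{s+1}\cdots p^{(u)}_{s+l}$. The result is the average of an $l$-th directional derivative of $\Phi_u$ over a parallelepiped that shrinks to $c_0$. In the limit,
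$$D^l\Phi(c_0)\Big[a_1^{\otimes(k+1)}-b_1^{\otimes(k+1)},\ \dots,\ a_l^{\otimes(k+1)}-b_l^{\otimes(k+1)}\Big]=0 .$$
Such differences span all directions of $\mathcal C$. So the restriction of $\Phi$ to $\mathcal C$ vanishes to order $d+1$ at every point of the form $c_0$.

Fix any $T\in\mathcal A$. The map $p\mapsto c(T,p)$ is linear, sends $\mathcal H$ into $\mathcal C$, and sends special points to points of the form $c_0$. Hence $F(p)=\Phi(c(T,p))$, restricted to $X_d$, vanishes to order $d+1$ at every special point. Moreover,
$$\deg F\le 2s+d<(d+1)+s\lceil(d+1)/d\rceil .$$
By Lemma 3, $F=0$ on $X_d$. Since $T$ was arbitrary, $G\in I_g$. This is a contradiction. ∎

**Step IV: Extend to almost every posterior.** For each $g$, choose a neighborhood in which Lemma 4 holds, and let $E_g$ be the set of its points on $X_d$ with no zero coordinate. Let $E=\bigcup_gE_g$.

We claim that a polynomial vanishing on $E$ vanishes on $\mathcal H$. Near a fixed point $(g^0,0,\dots,0)$, the vector $g$ and the last $d$ coordinates $z$ form an analytic chart of $\mathcal H$ on a box. For each $g$, the polynomial vanishes on a nonempty open set of $z$, and hence for all $z$ in the box. So it vanishes on an open subset of $\mathcal H$, which proves the claim.

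For $j>s$, consider the polynomial vector field $\xi_j=\Delta\,\partial_j$. It annihilates $\sigma_1,\dots,\sigma_s$, so it is tangent to $X_d$ at points of $E_g$. Let $M^+(p)$ be the matrix obtained by stacking $M(p)$ and the derivatives $(\xi_jM)(p)$ for $j>s$.

If $p\in E_g$ and $M(p)G=0$, then $MG=0$ on all of $X_d$ by Lemma 4. Hence $M^+(p)G=0$. It follows that $\operatorname{rank}M^+\le n$ on $E$. Applying the claim to the minors of $M^+$ gives the same bound on $\mathcal H$. Therefore
$$\ker M^+(p)=\ker M(p)\qquad\text{for all }p\in\mathcal H^\circ.\tag{3}$$

**Wrapping-up.** For (b), take any regular $p\in\mathcal H^\circ$. Near $p$, the level set of $\sigma_1,\dots,\sigma_s$ is a connected manifold of dimension $K-s$ contained in $\mathcal H^\circ$. Its tangent spaces are spanned by the fields $\xi_j$.

Along a smooth path in this manifold, $M$ has constant rank, so its kernel has a smooth local basis. For each basis vector $G$, equation (3) gives $M\dot G=-\dot MG=0$. The derivatives of the basis vectors thus stay in the kernel, so the kernel is constant along the path. Hence $W$ is constant on the manifold, and Lemma 2 proves (b).

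For (c), we have $s=K-2$ and $d=2$. By the claim in Step IV, some $E_g$ meets $\mathcal H^\circ$. The kernel is constant on $E_g$, so $E_g\subseteq\mathcal H^\circ$. This set contains points whose last two coordinates are equal. By permutation symmetry, $\mathcal H^\circ$ meets the hyperplane $\{p_1=p_2\}$ of $\mathcal H$, and is therefore dense in it.

Choose $p\in\mathcal H^\circ$ with $p_1=p_2>p_3>\dots>p_K>0$. For small $\epsilon>0$, the posteriors $p\pm\epsilon(e_1-e_2)$ are regular and have different most likely classes. They are permutations of each other, so they have the same span. By Lemma 2 they are confusable. ∎

### B.2 Proofs for Theorem 1 and Corollary 1

**Upper bounds.** Let $m=m_0$ and let $p$ be regular. The law $P_{p,\nu}$ determines all ratios $\mathbb EU_j/\mathbb EU_1=\sigma_j(p)$, and hence the set of entries of $p$. If $\lambda=p_i$ is one of these entries, (1) gives
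$$\frac{\mathbb ER(\lambda)}{\lambda\prod_{l:\,p_l\ne\lambda}(\lambda-p_l)}=\int w\,t_i\,d\nu .$$
The left side is determined by the law. The right side has its unique largest coordinate at $i$, because $w>0$ and every matrix is informative. This identifies the class of each entry, so $m^*\le m_0$.

For $k\ge3$ we have $m_0=2K$. For $k=2$, minimality of $v$ gives $(v-1)(v-2)<2(K-1)$, so $v<\sqrt{2K}+2$. For $K=k=2$ we have $v=2$ and $m_0=6$.

**Lower bounds.** Theorem 2(b) with $s=K-1$ gives $m^*\ge2K$ for every $k$.

Next let $K=k=2$ and $m=5$. The mean of any block statistic is a polynomial of degree at most five in $\mu_l=\sum_ip_iT_{i2}^l$, for $l=1,2,3$. Change variables to $\mu_1$ and the cumulants
$$\kappa_2=\mu_2-\mu_1^2=p_1p_2\,\delta^2,\qquad \kappa_3=\mu_3-3\mu_1\mu_2+2\mu_1^3=p_1p_2(p_1-p_2)\,\delta^3,$$
where $\delta=T_{22}-T_{12}$. As $T$ ranges over $\mathcal A$, the pair $(\mu_1,\delta)$ ranges over $\mathbb R^2$.

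For regular $p$, the pair $(\kappa_2,\kappa_3)$ traces a cuspidal cubic. The polynomials that vanish for all $T$ are therefore the multiples of
$$p_1p_2\kappa_3^2-(p_1-p_2)^2\kappa_2^3 .$$
This polynomial has degree six in $\mu$, since its coefficient of $\mu_1^6$ is $4p_1p_2+(p_1-p_2)^2=1$. So no nonzero polynomial of degree at most five vanishes for all $T$. Thus $W(p)$ is the same for all regular $p$, and Lemma 2 gives $m^*(2,2)\ge6$.

Finally let $k\le1$. The law of a tuple is determined by $T^\top\operatorname{diag}(p)T$. Fix a regular $p$ and a matrix $T\in\mathcal T$ with positive entries. For $p'$ near $p$, choose an orthogonal matrix $O$ near the identity with $O\sqrt p=\sqrt{p'}$. Then
$$T'=\operatorname{diag}(p')^{-1/2}\,O\,\operatorname{diag}(p)^{1/2}\,T$$
has unit row sums and is close to $T$, so it lies in $\mathcal T$. It satisfies $c(T',p')=c(T,p)$. Hence $p$ and $p'$ are confusable at every block size. ∎

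**Corollary 1.** Appendix B.1 never uses that $T$ has as many rows as columns. Applying it to $K_0$ rows, with the other rows fixed and given weight zero, proves the lower bound.

For the upper bound, let $J\subseteq[K]$ have size $u\le K_0$. Define the $J$-sign of a column of $u$ labels as the determinant of their one-hot vectors restricted to $J$. Fill two columns using two labels from each of $u$ tuples, multiply their $J$-signs, and sum over $J$. The mean of this statistic is
$$u!\sum_{|S|=u}p^S\sum_{|J|=u}(\det T_{S,J})^2 .$$
The rows of $T$ are independent, so this is positive exactly when $p$ has at least $u$ nonzero entries. The law of a block therefore determines the size $u$ of the support $S$.

Now use arrays with $u$ rows and $J$-signs, and sum over $J$. Appendix A gives (1) for the nonzero entries of $p$, with weight $w=p^S\sum_J(\det T_{S,J})^4>0$. The argument for the upper bounds then recovers $p$ from $2u\le2K_0$ tuples. ∎

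### B.3 Proof for Theorem 3

Write $B(f)=B(f;r)$, with $r$ as in (1). For probability vectors $f$ and $q$, put
$$Q(f,q)=B(f)+\sum_j\big(\sigma_j(q)-\sigma_j(f)\big)\,\partial_jB(f).$$

**Lemma 5.** *There is a constant $C_K$, independent of $T$ and $p$, with the following property. If one permutation sorts both $f$ and $q$ into nonincreasing order, then*
$$|B(q)-Q(f,q)|\le C_K\|\sigma(q)-\sigma(f)\|^2 .$$

*Proof.* Let $\Omega\subseteq\mathbb R^K$ be the open set of values $\sigma(x)$, where $x$ is real with distinct entries. Put $y_\tau=(1-\tau)\sigma(f)+\tau\sigma(q)$ for $\tau\in[0,1]$. When $y_\tau\in\Omega$, let $x_\tau$ be its preimage in the common order of $f$ and $q$, and put $\varphi(\tau)=B(x_\tau)$.

The entries of $x_\tau$ are roots of a monic polynomial with bounded coefficients, so they are bounded. The functions $\partial_i\partial_jB$ are polynomials whose coefficients are bounded in terms of $K$. Hence
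$$|\varphi''|\le\eta:=C\|\sigma(q)-\sigma(f)\|^2$$
wherever $\varphi$ is defined. If the whole segment lies in $\Omega$, Taylor's theorem proves the claim.

Otherwise, consider the first and last times at which the segment is outside $\Omega$. When such a time is approached from within $\Omega$, two roots collide, so $\Delta(x_\tau)\to0$. Both $\varphi$ and $\varphi'$ then tend to zero, because $B$ and $\partial_jB$ are divisible by $\Delta$. Integrating the bound on $\varphi''$ over the initial and final intervals gives
$$|Q(f,q)|\le2\eta,\qquad |B(q)|\le\eta .$$
If an endpoint is itself outside $\Omega$, the corresponding quantity is zero. ∎

Set $\Lambda=C_K+1$, and let $w,w'$ be the weights of the two blocks. The blocks are independent, and $B(f;R)$ is linear in the coefficients of $R$. So Lemma 1 gives
$$\mathbb E\ell(f)-\mathbb E\ell(p)=ww'\Big(\Lambda\|\sigma(f)-\sigma(p)\|^2+B(p)-Q(f,p)\Big).$$

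Let $q_a=p_{\pi(a)}$ be a permutation of $p$ ordered like $f$. Then $\sigma(q)=\sigma(p)$, so $Q(f,p)=Q(f,q)$. Substituting into the definitions of $B$ and $r$ gives
$$B(q)=\Delta(p)^6\sum_ap_{\pi(a)}T_{\pi(a),a}.$$
If $p$ has ties, both sides are zero. Lemma 5 now yields
$$\mathbb E\ell(f)-\mathbb E\ell(p)\ge ww'\Big(\|\sigma(f)-\sigma(p)\|^2+\Delta(p)^6\sum_ip_i\big(T_{ii}-T_{i,\pi^{-1}(i)}\big)\Big).$$
Both terms are nonnegative, because $T$ is informative. Define $\omega$ as the infimum, over $f\ne p$, of the left side divided by $\|f-p\|^2$. Then $\omega\ge0$.

Fix a compact set of triples with $p$ regular. On it, $ww'$ is bounded away from zero. If $\pi$ is not the identity, the second term is also bounded away from zero.

If $\pi$ is the identity, then $f$ and $p$ have the same order. The map $\sigma$ is injective on vectors with a given weak order, and its Jacobian at $p$ is nonsingular. By compactness, $\|f-p\|\le C\|\sigma(f)-\sigma(p)\|$ uniformly on the set. Together, the two cases bound $\omega$ away from zero. ∎

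### B.4 Proof for Theorem 4

Fix $f\in\mathcal F$. Put $d_h=\|f_h-p_h\|$ and $Y_h=\bar\ell_h(f_h)-\bar\ell_h(p_h)$. The loss is a polynomial with finitely many possible coefficient vectors, so $|Y_h|\le Cd_h$.

With $f_h$ and $p_h$ held fixed, $\mathbb EY_h$ is a polynomial in the matrices of the individual labels and the posteriors of the individual tuples. Its second derivatives are $O(d_h)$. Expand it around the point where all matrices equal $T_h$ and all posteriors equal $p_h$.

Since $\bar\ell_h$ is symmetric, the gradient at this point is the same for every label, and likewise for every tuple. The deviations from $T_h$ and $p_h$ sum to zero, so the first-order terms cancel. Theorem 3 then gives
$$\mathbb EY_h\ge\omega_hd_h^2-C\rho^2d_h .$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\sum_hY_h\ge\sum_h\omega_hd_h^2-C\rho^2\sum_hd_h-C\Big(\ln(|\mathcal F|/\delta)\sum_hd_h^2\Big)^{1/2}.$$
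For $f=\hat f$, the left side is at most zero because $p^\star\in\mathcal F$. Dividing by $H$ and applying the Cauchy–Schwarz inequality proves the theorem. ∎

### B.5 Proof for Proposition 1

Suppose that $T\mapsto T_{11}$ is a linear combination of the entries of $c(T,p)^{\otimes m}$ on a nonempty open set $\mathcal O\subseteq\mathcal T$. This polynomial identity then holds on all of $\mathcal A$.

At a matrix whose rows are all equal, the derivative of $c(T,p)$ in a direction $(\dot t_1,\dots,\dot t_K)$ depends only on $\sum_ip_i\dot t_i$. We can make this sum zero while $\dot T_{11}\ne0$. This contradicts the identity.

Hence some finitely supported signed measure on $\mathcal O$ annihilates every entry of $c(T,p)^{\otimes m}$ but does not annihilate $T_{11}$. Its total mass is zero, because those entries sum to one. Its positive and negative parts, after normalization, are the required $\nu$ and $\nu'$. ∎
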